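# OPTIMAL CONTROL OF A VARIATIONAL INEQUALITY WITH A COERCIVE LINEAR OPERATOR. A SHORT PROOF OF LOVÍŠEK'S EXISTENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lovíšek's theorem on the existence of an optimal control for a variational inequality in a Hilbert space. The controls form a compact set and the cost is lower semicontinuous. The operator is linear and uniformly coercive, but need not be symmetric. The operator, the right-hand side and (in the sense of Mosco) the convex functional depend continuously on the control. One use of convexity and one passage to the limit show that the state is a strongly continuous function of the control. No a priori estimate is needed, and no weak limit has to be identified.

## Introduction

Bock and Lovíšek [3], [4] studied variational inequalities with controls in the coefficients and in the constraints. Lovíšek [8, Theorem 1] proved that an optimal control exists when a coercive, possibly nonsymmetric operator, a convex set and a convex functional all vary continuously over a compact set of controls. The difficulty is to show that the states converge when the controls do.

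Stability results of this kind go back to Mosco [10], [11]. Their usual proof has three stages. First the states are bounded, with the help of a common lower bound for the convex functionals. Then a weak limit of the states is shown to solve the limit inequality. This requires an approximation of every test element, together with Minty's device, pseudomonotonicity, or weak lower semicontinuity of the quadratic form. Finally, if strong convergence is wanted, a further argument supplies it. This scheme is followed in Glowinski [5, Chapter I] and in [8], and more recently, for nonlinear operators, by Xiao and Sofonea [12, Theorem 7] and by Migórski, Yao and Zeng [9, Proposition 7]. One can instead write the state as a fixed point and quote the convergence of proximal mappings (Attouch [1, Theorem 3.26]). That convergence, however, is itself the stability theorem for the Riesz operator.

The proof below obtains strong convergence without the first two stages. If the states stayed away from the state of the limit problem, convexity would let us pull them back to a fixed distance from it. Any weak limit of the resulting points would be a test element for which the limit inequality fails.

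Both ingredients are familiar. The comparison (1.3) of the states with an approximation of the limit state is standard. It appears in [9, formula (6)], where it serves to bound the states. Bačák, Montag and Steidl [2, proof of Theorem 3.2] use a similar comparison for minimizers whose minimal values are assumed to converge. Shortening a segment is an old way of locating minimizers of convex functions; see for instance Hjort and Pollard [6]. Our contribution is the observation that these two devices already make up the whole proof.

In Section 1 we state and prove the theorem, under assumptions implied by those of [8]. In Section 2 we illustrate these assumptions on an obstacle problem.

## 1. Problem Statement and Main Result

### 1.1. On the convergence of epigraphs.

Let $V$ be a real Hilbert space with norm $\|\cdot\|$, dual space $V^*$ and duality pairing $\langle\cdot,\cdot\rangle$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. For $\Phi\colon V\to(-\infty,\infty]$ put
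$$\operatorname{epi}\Phi=\{(v,\beta)\in V\times\mathbb R:\ \Phi(v)\le\beta\}.$$

**Definition 1** (Mosco [11]; compare [8, Definitions 1, 2]). We write $\Phi=\operatorname{Lim}\Phi_n$ if

1. whenever points $(v_n,\beta_n)\in\operatorname{epi}\Phi_n$, given along a subsequence of the indices, converge weakly in $V\times\mathbb R$, their limit lies in $\operatorname{epi}\Phi$;
2. each point of $\operatorname{epi}\Phi$ is a strong limit of points $(v_n,\beta_n)\in\operatorname{epi}\Phi_n$.

We use nothing about this convergence beyond its definition.

### 1.2. Problem statement.

Let $U_{ad}$ be a nonempty compact subset of a Banach space $U$. To each control $e\in U_{ad}$ there correspond a bounded linear operator $A(e)\colon V\to V^*$, an element $L(e)\in V^*$, a closed convex set $\mathcal K(e)\subset V$, and a convex lower semicontinuous functional $\Phi(e,\cdot)\colon V\to(-\infty,\infty]$ with
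$$\emptyset\ne\{v\in V:\ \Phi(e,v)<\infty\}\subset\mathcal K(e).$$
A cost functional $\mathcal L\colon U_{ad}\times V\to\mathbb R$ is also given. We make the following assumptions, in which $e_n,e\in U_{ad}$ and $v_n,v\in V$.

**(A1)** There is $\alpha>0$ such that $\langle A(e)v,v\rangle\ge\alpha\|v\|^2$ for all $e$ and $v$.

**(A2)** If $e_n\to e$ and $v_n\to v$, then $A(e_n)v_n\to A(e)v$ in $V^*$.

**(A3)** If $e_n\to e$, then $\Phi(e,\cdot)=\operatorname{Lim}\Phi(e_n,\cdot)$ and $L(e_n)\to L(e)$ in $V^*$.

**(A4)** If $e_n\to e$ and $v_n\to v$, then $\mathcal L(e,v)\le\liminf\mathcal L(e_n,v_n)$.

The state belonging to $e$ is the element $u\in\mathcal K(e)$ with $\Phi(e,u)<\infty$ such that
$$\langle A(e)u,v-u\rangle+\Phi(e,v)-\Phi(e,u)\ge\langle L(e),v-u\rangle\quad\text{for all }v\in\mathcal K(e).\tag{1.1}$$
Since $\Phi(e,\cdot)=\infty$ outside $\mathcal K(e)$, this is the same as
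$$\Phi(e,v)\ge\Phi(e,u)+\langle L(e)-A(e)u,\,v-u\rangle\quad\text{for all }v\in V.\tag{1.2}$$

The state is well defined by the classical theorem of Lions and Stampacchia [7], in the form given in [5, Chapter I, Theorem 4.1]: for a bounded coercive linear operator on a Hilbert space, a proper convex lower semicontinuous functional and any right-hand side in $V^*$, inequality (1.2) has exactly one solution. We denote it by $u(e)$. This theorem concerns one fixed control and serves only to pose the problem. In [8], too, unique solvability is quoted at this point.

**Problem $(\mathcal P_*)$.** Minimize $J(e)=\mathcal L(e,u(e))$ over $e\in U_{ad}$.

**Remark 1.** The hypotheses of [8, Theorem 1] imply (A1)–(A4). In the notation of that paper, (A1) is (H1), 4°, and (A3) is (E1). Assumption (A4) follows from (E2), which asks for the same inequality when merely $v_n\rightharpoonup v$. Assumption (A2) follows from the convergence in operator norm required in (H1), 5°, because
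$$\|A(e_n)v_n-A(e)v\|_{V^*}\le\|A(e_n)-A(e)\|\,\|v_n\|+\|A(e)\|\,\|v_n-v\|.$$
Thus the theorem below contains [8, Theorem 1], as well as the strong convergence of states noted at the end of its proof. (The inequality sign in [8, (1.6)] is misprinted. The sign in our (1.1) agrees with [8, (1.5), (1.11), (1.29)].)

### 1.3. Main result.

**Theorem 1.** *In the setting of Subsection 1.2, assume* (A1)–(A4). *Then $e_n\to e$ in $U_{ad}$ implies $u(e_n)\to u(e)$ strongly in $V$, and Problem $(\mathcal P_*)$ has a solution.*

*Proof.* Let $e_n\to e$. Write $u_n=u(e_n)$, $u=u(e)$, $\Phi_n=\Phi(e_n,\cdot)$ and $\Phi=\Phi(e,\cdot)$. By (A3) and part 2 of Definition 1 there are points $(h_n,\beta_n)\in\operatorname{epi}\Phi_n$ converging strongly to $(u,\Phi(u))$. By (A2) and (A3),
$$g_n:=L(e_n)-A(e_n)h_n\ \to\ g:=L(e)-A(e)u\quad\text{in }V^*.$$
Take $v=h_n$ in the inequality (1.2) for $u_n$. With (A1) this gives
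$$\begin{aligned}\Phi_n(u_n)&\le\beta_n+\langle L(e_n)-A(e_n)u_n,\,u_n-h_n\rangle\\&\le\beta_n+\langle g_n,u_n-h_n\rangle-\alpha\|u_n-h_n\|^2.\end{aligned}\tag{1.3}$$

Suppose that $u_n\not\to u$. Then $\|u_n-h_n\|\ge\varepsilon$ along a subsequence, for some $\varepsilon>0$. Put
$$t_n=\varepsilon/\|u_n-h_n\|\in(0,1],\qquad z_n=t_n(u_n-h_n).$$
As $\|z_n\|=\varepsilon$, we may choose the subsequence so that $z_n\rightharpoonup z$ for some $z\in V$. Convexity, (1.3) and $t_n\|u_n-h_n\|^2\ge\varepsilon^2$ yield
$$\Phi_n(h_n+z_n)\le(1-t_n)\beta_n+t_n\Phi_n(u_n)\le\beta_n+\langle g_n,z_n\rangle-\alpha\varepsilon^2.\tag{1.4}$$
Here $h_n+z_n\rightharpoonup u+z$, and the right-hand side tends to $\Phi(u)+\langle g,z\rangle-\alpha\varepsilon^2$. By part 1 of Definition 1,
$$\Phi(u+z)\le\Phi(u)+\langle g,z\rangle-\alpha\varepsilon^2.$$
This contradicts (1.2) with $v=u+z$. Hence $u_n\to u$.

By (A4), $J$ is therefore lower semicontinuous on the compact set $U_{ad}$, and so it attains its minimum. □

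**Remark 2.** Nothing needs to be known about $z$, which may well be zero. The gap $\alpha\varepsilon^2$ is fixed in (1.4) before the limit is taken. Moreover, the only limit involving the operators is taken along the strongly convergent sequence $h_n$. This is why neither Minty's device nor weak lower semicontinuity of the quadratic form is required.

**Remark 3.** The remaining hypotheses of [8] are neither assumed nor derived in the proof. They are a common point of the sets $\mathcal K(e)$, the Mosco convergence of these sets and a uniform bound on $A(e)$ (conditions (H1), 1°–3° there), and the conditions [8, (1.1)–(1.3)], which serve there to bound the states.

## 2. Optimal Control of an Obstacle Problem (Controls in the Coefficients and in the Obstacle)

### 2.1. Problem statement.

Let $\Omega\subset\mathbb R^d$ be bounded and open, $V=H^1(\Omega)$ and $f\in V^*$. A control is a pair $e=(a,\psi)$ in $U=L_2(\Omega)^{d\times d}\times H^1(\Omega)$. Let $U_{ad}\subset U$ be nonempty and compact. Suppose that there are constants $m,M>0$ such that every admissible matrix $a$, symmetric or not, satisfies
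$$a(x)\xi\cdot\xi\ge m|\xi|^2,\qquad|a(x)\xi|\le M|\xi|\qquad\text{for a.e. }x\in\Omega\text{ and all }\xi\in\mathbb R^d.\tag{2.1}$$
With $C=\{v\in H_0^1(\Omega):v\ge0\text{ a.e.}\}$, put
$$\langle A(e)v,w\rangle=\int_\Omega(a\nabla v\cdot\nabla w+vw)\,dx,\qquad L(e)=f,\qquad\mathcal K(e)=\psi+C.$$
Let $\Phi(e,\cdot)$ be $0$ on $\mathcal K(e)$ and $\infty$ elsewhere. Thus $\psi$ gives both the obstacle and the boundary values. The sets belonging to $\psi$ and $\psi'$ are disjoint when $\psi-\psi'\notin H_0^1(\Omega)$, so the common point required in [8] need not exist.

### 2.2. Existence theorem.

**Theorem 2.** *For the data of Subsection 2.1 and any cost functional satisfying* (A4), *Problem $(\mathcal P_*)$ has a solution.*

*Proof.* By (2.1), assumption (A1) holds with $\alpha=\min(m,1)$. Let $e_n=(a_n,\psi_n)\to e=(a,\psi)$ and $v_n\to v$. Then
$$\|A(e_n)v_n-A(e)v\|_{V^*}\le\max(M,1)\|v_n-v\|+\|(a_n-a)\nabla v\|_{L_2}.$$
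The functions $|(a_n-a)\nabla v|^2$ tend to zero in measure and are dominated by $4M^2|\nabla v|^2$. This proves (A2).

Next, $\operatorname{epi}\Phi(e_n,\cdot)$ is the translate of the closed convex, hence weakly closed, set $C\times[0,\infty)$ by the vector $(\psi_n,0)$. These vectors converge strongly to $(\psi,0)$, which gives both parts of Definition 1. So (A3) holds and Theorem 1 applies. □
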